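# MAZUR–ORLICZ AVERAGING AND THE ERROR OF SHIFT INVARIANT OPERATORS ON FUNCTIONS OF BOUNDED VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic formula for the error of a shift invariant operator of polynomial order $r$ is extended from Sobolev functions to functions whose derivatives of order $r$ are finite measures. If $1<p<\infty$ and the derivatives of order $r-1$ are bounded, the $L^p$ error is given, up to $o(h^{r-1+1/p})$, by an explicit integral over their jump set. This integral can oscillate where the normal is rational. For $p=1$ the absolutely continuous and jump terms are found exactly, and the Cantor term is enclosed between two bounds, which are sharp when $d\ge2$. AMISE is deduced for densities with jumps.

*Mathematics Subject Classification*: 41A35, 41A60, 26B30, 62G07.

*Key words and phrases*: shift invariant operators, asymptotic formula, bounded variation, Peano kernel, AMISE.

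**1. Asymptotic formulas in $BV^r$.** Fix an integer $r\ge1$. Let $K$ be a real Borel function on $\mathbb R^d\times\mathbb R^d$ such that, for all $\alpha\in\mathbb Z^d$,

$$K(x+\alpha,y+\alpha)=K(x,y),\qquad |K(x,x+z)|\le\Lambda(z),\qquad \int(1+|z|)^r\Lambda(z)\,dz<\infty. \tag{1}$$

Then $k(\theta,z)=K(\theta,\theta+z)$ is a function on $\mathbb T^d\times\mathbb R^d$, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Put

$$Q_hf(x)=\int k(x/h,z)f(x+hz)\,dz,\qquad Q=Q_1. \tag{2}$$

Throughout, $Q$ has *polynomial order* $r$: $QT=T$ a.e. for every polynomial $T$ of degree less than $r$. The order need not be maximal. Condition (1) covers:

- the kernels $\sum_\alpha F(y-\alpha)G(x-\alpha)$ with exponentially decaying $F,G$ studied in [Dz1], including those of the histogram, spline projections and the Ciesielski–Durrmeyer operator;
- finite sums of such kernels, and integrable convolution kernels with a finite absolute moment of order $r$.

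We write $\nabla^rf$ for the tensor of derivatives of order $r$, a dot for the scalar product of vectors or tensors, $\|\lambda\|$ for the total variation of a measure, and $\mathcal H$ for the $(d-1)$-dimensional Hausdorff measure. The symbol $o(1)$ refers to $h\to0^+$. Set

$$b(\theta)=\frac1{r!}\int k(\theta,z)z^{\otimes r}dz,\qquad B_p(f)=\int_{\mathbb R^d}\int_{\mathbb T^d}|b(\theta)\cdot\nabla^rf(x)|^p\,d\theta\,dx. \tag{3}$$

For the exponentially decaying kernels above, Dziedziul [Dz1, Theorem 1.3] proved, in different notation, that

$$\lim_{h\to0^+}h^{-rp}\|Q_hf-f\|_p^p=B_p(f),\qquad f\in W_p^r,\quad 1\le p<\infty. \tag{4}$$

His proof rests on the following result, which we also use.

THEOREM 1.1 (Mazur–Orlicz [MO]; see [Dz1, Theorem 1.2]). *Let $1\le p<\infty$, $G\in L^p(\mathbb R^d;\mathbb R^N)$ and $c\in L^\infty(\mathbb T^d;\mathbb R^N)$. Then*
$$\int|c(x/h)\cdot G(x)|^pdx\to\int_{\mathbb R^d}\int_{\mathbb T^d}|c(\theta)\cdot G(x)|^p\,d\theta\,dx .$$

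Expansions for smooth functions are given in [SP] and [BU], saturation is treated in [Dz2], and the order of the error for rougher functions in [KS]. None of these yields exact asymptotics on a fixed grid for a function with jumps. Beśka and Dziedziul [BD] report that a paper of 2004, which we have not seen, began a study of sets of finite perimeter that was never completed.

For translation invariant functionals of first order, limits on $BV$ are due to Dávila [Da] and Poliakovsky [Po]; the latter showed that only jumps contribute when $p>1$. Different behaviour of the three parts of a $BV$ derivative occurs for other functionals in [FMS], [Pi] and [L]. Averaging of periodic functions over surfaces with irrational normals is studied in [KLS]. We extend (4) to $BV$ derivatives of any order, with no restriction on the normals.

Let $BV^r$ consist of all $f\in W_1^{r-1}(\mathbb R^d)$ such that $u=\nabla^{r-1}f$ has bounded variation. The measure $D^rf=Du$ decomposes as

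$$D^rf=\nabla^rf\,dx+\nu^{\otimes r}\sigma,\qquad \sigma=\sigma^j+\sigma^c,\qquad \sigma^j=a\,\mathcal H|_J. \tag{5}$$

Here $\nu$ is a Borel unit vector field. The jump set $J$ of $u$ is countably rectifiable with normal $\nu$, and $|a|=|u^+-u^-|$. The signed measure $\sigma^c$, the Cantor part, is singular and vanishes on sets that are $\sigma$-finite for $\mathcal H$. These facts are in [AFP, §§3.7–3.9]. The form $\nu^{\otimes r}$ follows from Alberti's theorem [A]: the polar of the singular part of $Du$ has rank one, and here it is also a symmetric tensor.

For a unit vector $\nu$ define the Peano kernel

$$P_\nu(\theta,t)=\int k(\theta,z)\rho(t,\nu\cdot z)\,dz,\qquad \rho(t,s)=\frac{(t+s)^{r-1}}{(r-1)!}\big(1_{\{t+s>0\}}-1_{\{t>0\}}\big). \tag{6}$$

Thus $P_\nu(x,\nu\cdot x-s)$ is the error of $Q$ on the truncated power $(\nu\cdot x-s)_+^{r-1}/(r-1)!$. Direct calculation gives

$$|\rho(t,s)|\le|s|^{r-1}1_{\{|t|\le|s|\}},\qquad \int P_\nu(\theta,t)\,dt=b(\theta)\cdot\nu^{\otimes r}=:b_\nu(\theta). \tag{7}$$

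Call $\nu$ *rational* if $\nu=\alpha/|\alpha|$ with $\alpha\in\mathbb Z^d$ primitive, that is, with coprime coordinates. For $\eta\in\mathbb T^d$ define a measure $m_{\nu,\eta}$ on $\mathbb T^d\times\mathbb R$. If $\nu$ is irrational it is $d\theta\,dt$, and if $\nu$ is rational then

$$\int g\,dm_{\nu,\eta}=\frac1{|\alpha|}\int_{[0,1)^d}\sum_{j\in\mathbb Z}g\Big(\theta,\frac{\alpha\cdot(\theta-\eta)+j}{|\alpha|}\Big)d\theta. \tag{8}$$

In both cases the $t$-marginal of $m_{\nu,\eta}$ is Lebesgue measure, the mean of $m_{\nu,\eta}$ over $\eta$ is $d\theta\,dt$, and $m_{\nu,\eta}$ is invariant under $\theta\mapsto\theta+w$ for $w\perp\nu$. Hence, for $c\in L^1(\mathbb R)$ and $\gamma\in\mathbb Z^d$,

$$\int c(t)e^{2\pi i\gamma\cdot\theta}dm_{\nu,\eta}=\begin{cases}e^{2\pi i\gamma\cdot\eta}\int c(t)e^{2\pi it\gamma\cdot\nu}dt,&\gamma\in\mathbb R\nu,\\ 0,&\gamma\notin\mathbb R\nu.\end{cases} \tag{9}$$

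Counting terms in (8) gives $\int g(\theta)1_{\{|t|\le L\}}dm_{\nu,\eta}\le(2L+1)\int g$ for $g\ge0$. By (7), therefore,

$$\int g(\theta)|P_\nu|\,dm_{\nu,\eta}\le2\iint g(\theta)|k(\theta,z)|(1+|z|)^r\,d\theta\,dz. \tag{10}$$

Put
$$\Phi_p(\nu,\eta)=\int|P_\nu|^pdm_{\nu,\eta},\qquad \Phi_-(\nu,\eta)=\int P_\nu(\theta,t)\operatorname{sgn}b_\nu(\theta)\,dm_{\nu,\eta}.$$
These functions are bounded and even in $\nu$. Their means over $\eta$ are

$$\kappa_p(\nu)=\iint|P_\nu(\theta,t)|^p\,dt\,d\theta,\qquad \kappa_-(\nu)=\int|b_\nu(\theta)|\,d\theta, \tag{11}$$

and they equal these means when $\nu$ is irrational. Finally, for $f\in BV^r$ let
$$I_p(f,h)=\int_J|a(y)|^p\,\Phi_p(\nu(y),y/h)\,d\mathcal H(y),$$
$$\Gamma_+(f,h)=\int\Phi_1(\nu(y),y/h)\,d|\sigma^c|(y),\qquad \Gamma_-(f,h)=\int\Phi_-(\nu(y),y/h)\,d|\sigma^c|(y).$$

THEOREM 1.2. *Assume (1), and let $Q$ have polynomial order $r\ge1$.*

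(i) *Formula (4) holds.*

(ii) *If $1<p<\infty$, $f\in BV^r$ and $\nabla^{r-1}f$ is bounded, then*
$$h^{-(r-1)p-1}\|Q_hf-f\|_p^p=I_p(f,h)+o(1). \tag{12}$$

(iii) *For every $f\in BV^r$,*
$$\Gamma_-(f,h)-o(1)\le h^{-r}\|Q_hf-f\|_1-B_1(f)-I_1(f,h)\le\Gamma_+(f,h)+o(1). \tag{13}$$
*In particular, $h^{-r}\|Q_hf-f\|_1=B_1(f)+I_1(f,h)+o(1)$ if $\sigma^c=0$.*

Theorems 1.3 and 1.4 below discuss when these expressions have limits and when the two bounds in (13) coincide.

*Proof.* Let $\Delta_zf(x)=f(x+z)-\sum_{|\beta|<r}D^\beta f(x)z^\beta/\beta!$. Polynomial reproduction gives
$$e_h(x):=h^{1-r}(Q_hf-f)(x)=h^{1-r}\int k(x/h,z)\Delta_{hz}f(x)\,dz\quad\text{a.e.}$$
For $f\in W_p^r$, with $\omega(s)=(1-s)^{r-1}/(r-1)!$, we have

$$\Delta_zf(x)=\int_0^1\omega(s)\,z^{\otimes r}\cdot\nabla^rf(x+sz)\,ds. \tag{14}$$

By Minkowski's inequality and dominated convergence,
$$\|h^{-1}e_h-b(\cdot/h)\cdot\nabla^rf\|_p\le\int\Lambda(z)|z|^r\int_0^1\|\nabla^rf(\cdot+shz)-\nabla^rf\|_p\,ds\,dz\to0 .$$
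Theorem 1.1 now gives (i).

For (ii) and (iii) we need two facts, whose proofs are deferred to Lemmas 1.1 and 1.2. Let $M$ be a continuous, compactly supported function on $\mathbb T^d\times\mathbb R^d$ with values in $r$-tensors. For a finite tensor-valued measure $\lambda$ put
$$S_h\lambda(x)=h^{1-d}\int M\Big(\frac xh,\frac{y-x}h\Big)\cdot d\lambda(y),$$
and let
$$\tilde P_\nu(\theta,t)=\int_{\nu^\perp}M(\theta,w-t\nu)\cdot\nu^{\otimes r}dw,\qquad \tilde b(\theta)=\int M(\theta,w)\,dw.$$
Clearly

$$\|S_h\lambda\|_1\le C_Mh\|\lambda\|. \tag{15}$$

The first fact is that, given $\varepsilon>0$, we can choose $M$ so that for all $f\in BV^r$ and all $h,\nu,\eta$,

$$\|e_h-S_hD^rf\|_1\le\varepsilon h\|D^rf\|,\qquad \int|P_\nu-\tilde P_\nu|\,dm_{\nu,\eta}\le\varepsilon,\qquad \int|b-\tilde b|\le\varepsilon. \tag{16}$$

The second concerns $\lambda=a\nu^{\otimes r}\mathcal H|_\Sigma$, where $\Sigma$ is any countably rectifiable set with unit normal $\nu$ and $a\in L^1(\mathcal H|_\Sigma)$. Let $\Psi$ be continuous on $\mathbb R^d\times\mathbb T^d\times\mathbb R$, uniformly Lipschitz in the last variable, and zero when that variable is zero. Then

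$$\frac1h\int\Psi\big(x,x/h,S_h\lambda(x)\big)dx=\int_\Sigma\int\Psi\big(y,\theta,a(y)\tilde P_{\nu(y)}(\theta,t)\big)\,dm_{\nu(y),y/h}\,d\mathcal H(y)+o(1). \tag{17}$$

Fix $\varepsilon$ and $M$ as in (16). The constants in $O(\varepsilon)$ below do not depend on $M$ or $h$. If $\Psi:\mathbb R\to\mathbb R$ is Lipschitz and $\Psi(0)=0$, then
$$\frac1h\int\Psi(e_h)=\frac1h\int\Psi(S_hD^rf)+O(\varepsilon).$$
Moreover, $h^{-1}\int\Psi(S_h\lambda)$ is additive, up to $o(1)$, over mutually singular measures. Indeed, it is exactly additive for small $h$ if the measures have disjoint compact supports, and the general case follows from inner regularity and (15). We may thus treat the three parts of (5) separately. By (17) and (16), the jump part contributes

$$\int_J\int\Psi\big(a(y)P_{\nu(y)}\big)\,dm_{\nu(y),y/h}\,d\mathcal H(y)+O(\varepsilon)+o(1). \tag{18}$$

(ii) We have $|\Delta_zf|\le2|z|^{r-1}\|u\|_\infty$ and $|a|\le2\|u\|_\infty$. So $|e_h|$ and $|aP_\nu|$ are at most $A=2\|u\|_\infty\int\Lambda(z)|z|^{r-1}dz$. Take $\Psi(s)=\min(|s|^p,A^{p-1}|s|)$. Then $h^{-1}\int\Psi(e_h)$ is the left side of (12), and the integral in (18) is $I_p(f,h)$.

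Let $\lambda$ be the sum of the other two parts of $D^rf$. For any finite measure, the points of positive upper $(d-1)$-dimensional density form a set that is $\sigma$-finite for $\mathcal H$ [AFP, Theorem 2.56]. Hence $|\lambda|(\{x:|x-y|<\delta\})=o(\delta^{d-1})$ as $\delta\to0$, for $|\lambda|$-a.e. $y$. By Egorov's theorem, $\lambda=\lambda'+\lambda''$, where $\|\lambda''\|$ is as small as we wish and $\lambda'$ is the restriction of $\lambda$ to a set on which this convergence is uniform. It follows that $\|S_h\lambda'\|_\infty\to0$, and
$$\frac1h\int\Psi(S_h\lambda')\le C_M\|\lambda'\|\,\|S_h\lambda'\|_\infty^{p-1}\to0 .$$
By (15), $\lambda$ contributes $o(1)$. As $\varepsilon$ is arbitrary, (12) follows.

(iii) Take $\Psi(s)=|s|$. The integral in (18) is $I_1(f,h)$. Next,
$$h^{-1}S_h(\nabla^rf\,dx)(x)=\int M(x/h,w)\cdot\nabla^rf(x+hw)\,dw,$$
which differs from $\tilde b(x/h)\cdot\nabla^rf(x)$ by $o(1)$ in $L^1$. By Theorem 1.1 and (16), the absolutely continuous part contributes $B_1(f)+O(\varepsilon)+o(1)$.

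We write the Cantor part $\lambda^c=\nu^{\otimes r}\sigma^c$ as a superposition of surface measures without cancellation. Let $u_i$ and $c_i$ be the entries of $u$ and $\nu^{\otimes(r-1)}$. Choose a Lebesgue null Borel set that carries $\sigma^c$ and misses $J$, and split it into Borel sets $Z_i$ with $c_i\ne0$ on $Z_i$. On $Z_i$ we have $Du_i=c_i\nu\sigma^c$. Thus $\sigma^c|_{Z_i}=a_i|Du_i|$ for some $a_i\in L^1(|Du_i|)$, and $\nu=\pm Du_i/|Du_i|$ on $Z_i$.

Let $\Sigma_{i,s}$ be the reduced boundary of $\{u_i>s\}$. By the coarea formula and De Giorgi's theorem [AFP, Theorems 3.40 and 3.59], it is countably rectifiable for a.e. $s$, and, with $n_{i,s}$ its inner normal,
$$Du_i=\int n_{i,s}\mathcal H|_{\Sigma_{i,s}}\,ds,\qquad |Du_i|=\int\mathcal H|_{\Sigma_{i,s}}\,ds.$$
These two identities force $n_{i,s}=Du_i/|Du_i|$ a.e. on $\Sigma_{i,s}$, for a.e. $s$. With $\sigma_{i,s}=a_i\mathcal H|_{\Sigma_{i,s}}$ we obtain

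$$\sigma^c=\sum_i\int\sigma_{i,s}\,ds,\qquad |\sigma^c|=\sum_i\int|\sigma_{i,s}|\,ds, \tag{19}$$

and (17) applies to $\nu^{\otimes r}\sigma_{i,s}$ for a.e. $s$. Its remainder is bounded by a constant times $\|\sigma_{i,s}\|$, so it may be integrated in $s$ by dominated convergence. Consequently,
$$\frac1h\|S_h\lambda^c\|_1\le\sum_i\int\frac1h\|S_h(\nu^{\otimes r}\sigma_{i,s})\|_1\,ds=\Gamma_+(f,h)+O(\varepsilon)+o(1).$$

For the lower bound, let $\phi$ be continuous on $\mathbb R^d\times\mathbb T^d$ with $|\phi|\le1$. Apply (17) to the function $\phi(x,\theta)s$, which is linear in $s$, and use (19) and (16):
$$\frac1h\|S_h\lambda^c\|_1\ge\iint\phi(y,\theta)P_{\nu(y)}(\theta,t)\,dm_{\nu(y),y/h}\,d\sigma^c(y)-O(\varepsilon)-o(1).$$
If $\phi$ is replaced by $\phi_0(y,\theta)=\frac{d\sigma^c}{d|\sigma^c|}(y)\operatorname{sgn}b_{\nu(y)}(\theta)$, the integral becomes $\Gamma_-(f,h)$. By (10), the replacement costs at most $C\|\phi-\phi_0\|_{L^1(|\sigma^c|\times d\theta)}$, uniformly in $h$. This norm can be made arbitrarily small, and (13) follows. ∎

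LEMMA 1.1. *For every $\varepsilon>0$ there is a continuous, compactly supported $M$ satisfying (16).*

*Proof.* For a kernel $\ell(\theta,z)$, not required to reproduce polynomials, put
$$R_h^\ell f(x)=h^{1-r}\int\ell(x/h,z)\Delta_{hz}f(x)\,dz,$$
and define $P^\ell_\nu$ and $b^\ell$ by (6) and (3) with $\ell$ in place of $k$. Let $N(\ell)$ be the least number such that, for all $f,h,\nu,\eta$,
$$\|R_h^\ell f\|_1\le N(\ell)h\|D^rf\|,\qquad \int|P_\nu^\ell|\,dm_{\nu,\eta}\le N(\ell),\qquad \int|b^\ell|\le N(\ell).$$
Then $N$ is a seminorm, and $R_h^kf=e_h$.

By (14) and mollification, $\|\Delta_zf\|_1\le|z|^r\|D^rf\|$. Together with (10), this shows that $N(\ell)\le2\int\Lambda_1(z)(1+|z|)^rdz$ whenever $|\ell(\theta,z)|\le\Lambda_1(z)$. So for large $L$ the bounded kernel $k'=k1_{\{|z|<L,\ \Lambda(z)<L\}}$ satisfies $N(k-k')<\varepsilon/3$.

We claim that $N(\ell)\le C_L\|\ell\|_{L^{d+1}(\mathbb T^d\times\mathbb R^d)}$ if $\ell$ vanishes for $|z|\ge L$. For $P^\ell_\nu$ and $b^\ell$ this follows from (10) and (3). For $R_h^\ell$ we may take $h=1$, by scaling. Let $I$ be a unit lattice cube, $I^*$ the concentric ball of radius $L+d$, and $q=(d+1)/d$. The Sobolev–Poincaré inequality gives a polynomial $T$ of degree less than $r$ with
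$$\|f-T\|_{W_q^{r-1}(I^*)}\le C_L|D^rf|(I^*).$$
Since $\Delta_zT=0$, the norm of $\Delta_zf(x)$ in $L^q(I\times\{|z|<L\})$ is at most $C_L|D^rf|(I^*)$. Hölder's inequality yields $\int_I|R_1^\ell f|\le C_L\|\ell\|_{d+1}|D^rf|(I^*)$. Summing over $I$ proves the claim.

We can therefore fix a continuous $\ell$, vanishing for $|z|\ge L$, with $N(k-\ell)<2\varepsilon/3$. For $0<\delta<1$ put
$$M(\theta,w)=\int_\delta^1\omega(s)\,\ell(\theta,w/s)\,(w/s)^{\otimes r}s^{-d}\,ds.$$
For smooth $f$, the function $S_hD^rf$ is obtained from $R_h^\ell f$ by inserting (14) and omitting $0<s<\delta$. Thus
$$\|R_h^\ell f-S_hD^rf\|_1\le C_\ell\,\delta h\|D^rf\|,$$
and this extends to $BV^r$ by mollification and Fatou's lemma. Likewise $|b^\ell-\tilde b|\le C_\ell\delta$.

Finally, let $\ell_\nu(\theta,v)=\int_{\nu^\perp}\ell(\theta,w+v\nu)\,dw$. For $t\neq0$, the substitution $v=-t/s$ gives
$$\tilde P_\nu(\theta,t)=\int_\delta^1\omega(s)\,\ell_\nu(\theta,-t/s)(-t/s)^r\,\frac{ds}s=\int_{|v|<|t|/\delta}\ell_\nu(\theta,v)\rho(t,v)\,dv.$$
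The last integral taken over all $v$ is $P_\nu^\ell(\theta,t)$. Hence $|P_\nu^\ell-\tilde P_\nu|\le C_\ell1_{\{|t|\le\delta L\}}$. Since the $t$-marginal of $m_{\nu,\eta}$ is Lebesgue measure, (16) holds for small $\delta$. ∎

LEMMA 1.2. *Formula (17) holds for every continuous, compactly supported $M$ and all $\Sigma,a,\Psi$ described there.*

*Proof.* Both integrals in (17) are Lipschitz functions of $a\in L^1$, uniformly in $h$. For small $h$ they are additive over functions $a$ with disjoint compact supports. They are unchanged if $(\nu,a)$ is replaced by $(-\nu,(-1)^ra)$ on part of $\Sigma$. Up to a null set, $\Sigma$ is covered by countably many Lipschitz $C^1$ graphs. We may therefore assume that
$$\Sigma=\{Y(\xi)=\xi+\varphi(\xi)e:\ \xi\in e^\perp\},$$
where $|e|=1$, $\varphi$ is Lipschitz and $C^1$, $\nu\cdot e>0$, and $a$ is continuous with compact support.

Put $v(y)=e/(\nu(y)\cdot e)$, so that $v-\nu\perp\nu$. In the coordinates $x=y+htv(y)$, with $y\in\Sigma$ and $t\in\mathbb R$, Fubini's theorem gives $dx=h\,dt\,d\mathcal H(y)$. With $y=Y(\xi)$ and $G=(a\nu^{\otimes r}/(\nu\cdot e))\circ Y$,
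$$S_h\lambda(x)=\int_{e^\perp}M\Big(\frac xh,\frac{Y(\xi+h\zeta)-Y(\xi)}h-tv(y)\Big)\cdot G(\xi+h\zeta)\,d\zeta .$$
For $h\le1$ the integrand vanishes outside a fixed compact set of $(\xi,\zeta,t)$. The map $DY(\xi)$ takes $e^\perp$ onto $\nu^\perp$ with Jacobian $1/(\nu\cdot e)$. So uniform continuity gives
$$S_h\lambda(x)=a(y)\tilde P_{\nu(y)}(x/h,t)+o(1)$$
uniformly in $(y,t)$.

The function $g(y,\theta,t)=\Psi(y,\theta,a(y)\tilde P_{\nu(y)}(\theta,t))$ is continuous with compact support. It remains to show that

$$\int_\Sigma\Big[\int g\big(y,y/h+tv(y),t\big)\,dt-\int g(y,\theta,t)\,dm_{\nu(y),y/h}\Big]d\mathcal H(y)\to0. \tag{20}$$

Taking Fejér means in $\theta$, we reduce to $g=c(y,t)e^{2\pi i\gamma\cdot\theta}$ with $\gamma\in\mathbb Z^d$. Where $\gamma\in\mathbb R\nu(y)$ we have $\gamma\cdot v=\gamma\cdot\nu$, and the bracket vanishes by (9). On the remaining open subset $\Sigma'$ of $\Sigma$, the second term of the bracket is zero by (9). The first has the form $c_1(y)e^{2\pi i\gamma\cdot y/h}$ with $c_1\in L^1$. The map $y\mapsto\gamma\cdot y$ has no critical points on $\Sigma'$, so it carries $c_1\mathcal H|_{\Sigma'}$ to an absolutely continuous measure on $\mathbb R$. The Riemann–Lebesgue lemma proves (20). ∎

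We now ask when the dependence on $y/h$ disappears. For a finite measure $\tau\ll|\sigma|$ and a primitive $\alpha$, restrict $|\tau|$ to $\{\nu=\pm\alpha/|\alpha|\}$ and let $\tau_\alpha$ be the image of this restriction under $y\mapsto\alpha\cdot y$. Call $\tau$ *nonresonant* if the Fourier transform of every $\tau_\alpha$ vanishes at infinity. This holds in particular if $\nu$ is irrational $|\tau|$-a.e.

If the Fourier transform of a finite positive measure on $\mathbb R$ vanishes at infinity, so does that of every finite measure absolutely continuous with respect to it. To see this, approximate the density in $L^1$ by linear combinations of exponentials. Thus nonresonance passes from $\tau$ to any finite $\tau'\ll\tau$.

THEOREM 1.3. *Let $f\in BV^r$. In statements involving $p>1$, assume that $\nabla^{r-1}f$ is bounded.*

(i) *If $\sigma^j$ is nonresonant, then $I_p(f,h)\to\int_J|a|^p\kappa_p(\nu)\,d\mathcal H$. If $\sigma^c$ is nonresonant, then $\Gamma_+(f,h)\to\int\kappa_1(\nu)\,d|\sigma^c|$ and $\Gamma_-(f,h)\to\int\kappa_-(\nu)\,d|\sigma^c|$.*

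(ii) *The formula*
$$\lim_{h\to0^+}h^{1-2r}\|Q_hf-f\|_2^2=\int_Ja^2\kappa_2(\nu)\,d\mathcal H \tag{21}$$
*holds for every $Q$ of polynomial order $r$ satisfying (1) if and only if $\sigma^j$ is nonresonant.*

*Proof.* (i) The function $P_\nu(\theta,\cdot)$ is continuous off $0$. It is dominated by $\int_{|z|\ge|t|}\Lambda(z)|z|^{r-1}dz$, which is bounded, integrable in $t$, and nonincreasing in $|t|$. By (8) and dominated convergence,
$$\Phi_p(\alpha/|\alpha|,\eta)=\phi_\alpha(\alpha\cdot\eta),$$
where $\phi_\alpha$ is continuous and $1$-periodic with mean $\kappa_p(\alpha/|\alpha|)$. The same holds for $\Phi_-$, with mean $\kappa_-$. With $\tau=|a|^p\mathcal H|_J$ we have

$$I_p(f,h)=\int_{\{\nu\text{ irrational}\}}\kappa_p(\nu)\,d\tau+\sum_\alpha\int\phi_\alpha(s/h)\,d\tau_\alpha(s). \tag{22}$$

The sum contains one vector from each primitive pair $\pm\alpha$, and converges uniformly in $h$. Approximating $\phi_\alpha$ uniformly by trigonometric polynomials, we see that under nonresonance each term tends to $\kappa_p(\alpha/|\alpha|)\|\tau_\alpha\|$. The proof for $\Gamma_\pm$ is identical.

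(ii) Sufficiency follows from (i) and (12). For necessity, fix a primitive $\alpha$ and put $n=\alpha/|\alpha|$. Take a convolution kernel $k_0\in C_c^\infty(\mathbb R^d)$ of polynomial order $r$, and let $\psi=\partial_n^r\chi$ with $\chi\in C_c^\infty(\mathbb R^d)$. For real $c$, both kernels
$$k_0(z)\pm\psi(z)\cos(2\pi\alpha\cdot\theta+c)$$
satisfy (1) and have polynomial order $r$. They have the same $\kappa_2$. Subtracting the two instances of (21), and using (12) and (9), we get
$$\operatorname{Re}\Big(e^{ic}Z\int e^{2\pi is/h}d\tau_\alpha(s)\Big)\to0,\qquad Z=\int P_n^{k_0}(t)P_n^\psi(t)e^{2\pi i|\alpha|t}dt,$$
where $\tau=a^2\mathcal H|_J$. The function $P_n^\psi(t)=(-1)^r\int_{n^\perp}\chi(w-tn)\,dw$ can be any real test function. Also $P_n^{k_0}\ne0$, since it is a smooth function minus $t_+^{r-1}/(r-1)!$. So we can arrange that $Z\neq0$. Taking $c=0$ and $c=\pi/2$ shows that $\tau$ is nonresonant, and $\sigma^j\ll\tau$. ∎

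Always $\kappa_-\le\kappa_1$. Call $Q$ *definite* if $\kappa_-(\nu)=\kappa_1(\nu)$ for all $\nu$. This means that $P_\nu(\theta,\cdot)$ has one sign for a.e. $\theta$. By Jensen's inequality, $Q$ is definite if $r=2$ and $K\ge0$, as for the Ciesielski–Durrmeyer operators of order $2$.

THEOREM 1.4. (i) *If $Q$ is definite, then for every $f\in BV^r$,*
$$h^{-r}\|Q_hf-f\|_1=B_1(f)+\int\Phi_1(\nu(y),y/h)\,d|\sigma|(y)+o(1).$$

(ii) *Let $d\ge2$, let $Q$ be arbitrary, and let $n$ be an irrational unit vector. There is a compactly supported $f\in BV^r$ with $\sigma^j=0$, $\sigma^c\ne0$ and $\nu=n$, for which the lower and upper limits of $h^{-r}\|Q_hf-f\|_1$ are*
$$B_1(f)+\kappa_-(n)\|\sigma^c\|\qquad\text{and}\qquad B_1(f)+\kappa_1(n)\|\sigma^c\|.$$

(iii) *For $d\geq2$, the limit of $h^{-r}\|Q_hf-f\|_1$ exists for all $f\in BV^r$ with nonresonant $\sigma$ if and only if $Q$ is definite.*

*Proof.* (i) The functions $\Phi_-(\nu,\cdot)\le\Phi_1(\nu,\cdot)$ are continuous and have equal means, so they coincide. Apply (13).

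(ii) We use a category argument of the kind familiar from [Si]. Let $X$ be the compact metrizable space of probability measures on $[0,1]$, with the weak topology. Fix a nonnegative $\chi\in C_c^\infty(\mathbb R^d)$ that is positive on the segment $[0,1]n$. For $\mu\in X$ put
$$f_\mu(x)=\chi(x)\int\frac{(n\cdot x-s)_+^{r-1}}{(r-1)!}\,d\mu(s).$$
By Leibniz's rule, $D^rf_\mu=G_\mu\,dx+n^{\otimes r}\tau_\mu$. Here $\tau_\mu$ is $\chi$ times the product of $\mu$ and Lebesgue measure on $n^\perp$, and $G_\mu$ collects the terms in which $\chi$ is differentiated.

Weak convergence implies a.e. convergence of distribution functions. Hence $f_\mu$ and $G_\mu$ depend continuously on $\mu$ in $L^1$. Also $\|\tau_\mu\|$ is positive and continuous. For each $h$, the function
$$E_h(\mu)=h^{-r}\|Q_hf_\mu-f_\mu\|_1-\iint|b(\theta)\cdot G_\mu(x)|\,d\theta\,dx$$
is therefore continuous on $X$.

If $\mu$ has finite support, (13) gives $\lim E_h(\mu)=\kappa_1(n)\|\tau_\mu\|$. If $\mu$ is absolutely continuous, (4) and the triangle inequality give $\lim E_h(\mu)\le\kappa_-(n)\|\tau_\mu\|$. Both classes are dense in $X$. So for each integer $l\ge1$, each of the following conditions defines an open dense set:

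- $E_h(\mu)>\kappa_1(n)\|\tau_\mu\|-1/l$ for some $h<1/l$;
- $E_h(\mu)<\kappa_-(n)\|\tau_\mu\|+1/l$ for some $h<1/l$;
- every atom of $\mu$ has mass less than $1/l$;
- $\mu(O)>1-1/l$ for some open set $O$ of length less than $1/l$.

By Baire's theorem, some $\mu$ satisfies all of them for every $l$. It is singular and has no atoms. Hence $\nabla^{r-1}f_\mu$ is continuous, $\nabla^rf_\mu=G_\mu$ and $\sigma^c=\tau_\mu$. The first two conditions, combined with (13), give the stated limits.

(iii) Sufficiency follows from (13) and Theorem 1.3(i). The map $s\mapsto\rho(\cdot,s)$ is continuous into $L^1(\mathbb R)$, with norm $|s|^r/r!$. So $\kappa_1$ and $\kappa_-$ are continuous. If $Q$ is not definite, they differ at some irrational $n$, and (ii) applies. ∎

We turn to density estimation. For independent observations $X_1,\dots,X_n$ with density $f$, put
$$f_{h,n}(x)=\frac1{nh^d}\sum_{j=1}^nK(x/h,X_j/h),\qquad \mathrm{MISE}(f,h)=E\|f_{h,n}-f\|_2^2,$$
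and let $V=\int_{[0,1)^d}\int_{\mathbb R^d}K^2(x,y)\,dx\,dy$. The case $f\in W_2^r$ is treated in [Dz1], and univariate convolution estimators of densities with jumps in [E]. The feature of interest here is the almost periodic term produced by the grid.

THEOREM 1.5. *Assume in addition that $\Lambda\in L^2$. Let $f\in BV^r$ be a density with $\nabla^{r-1}f$ bounded, and put $s=2r-1$. Then, as $h\to0$ and uniformly in $n$,*
$$\mathrm{MISE}(f,h)=\frac{V+o(1)}{nh^d}+h^s\big(I_2(f,h)+o(1)\big). \tag{23}$$
*Suppose also that each $(\sigma^j)_\alpha$ is the sum of a discrete measure and a positive measure whose Fourier transform vanishes at infinity. (This holds if $J$ lies in finitely many hyperplanes and spheres.) Then $I_2(f,h)=A(1/h)+o(1)$ with $A$ uniformly almost periodic. If $h_n\to0$ and $nh_n^{s+d}\to\infty$, then*
$$\lim_{n\to\infty}n^{\frac s{s+d}}\inf_{0<h\le h_n}\mathrm{MISE}(f,h)=(s+d)\Big(\frac Vs\Big)^{\frac s{s+d}}\Big(\frac{\inf A}d\Big)^{\frac d{s+d}}. \tag{24}$$

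*Proof.* The function $Qf-f$ is bounded and integrable, and $Qf\in L^2$ by Young's inequality. So $f\in L^2$ and $\sup_h\|Q_hf\|_2<\infty$. As in [Dz1], the integrated variance equals
$$\frac1{nh^d}\int v(y/h)f(y)\,dy-\frac1n\|Q_hf\|_2^2,\qquad v(y)=\int K^2(x,y)\,dx.$$
The function $v$ is bounded and periodic with mean $V$. Since $Ef_{h,n}=Q_hf$, formula (23) follows from Theorem 1.1 and (12).

In (22), the continuous parts of the measures $\tau_\alpha$ contribute a constant plus $o(1)$. The atoms contribute a uniformly convergent series of continuous periodic functions of $1/h$. This defines $A$.

The right side of (24) equals $\inf_{c>0}(Vc^{-d}+c^s\inf A)$, so (23) gives the lower bound. Given $\varepsilon>0$, almost periodicity shows that $\{A<\inf A+\varepsilon\}$ meets every interval of some fixed length. For any $c>0$ we may thus choose $1/h=c^{-1}n^{1/(s+d)}+O(1)$ in this set. Substituting in (23) gives the upper bound. ∎

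REMARKS. 1. For the histogram, $r=1$. Let $U,U'$ be independent and uniform on the unit cube. Formulas (6), (8) and (11) give
$$\kappa_1(\nu)=2\kappa_2(\nu)=E|\nu\cdot(U-U')|,\qquad \kappa_-(\nu)=E|\nu\cdot(U-EU)|,$$
and $\Phi_2(e_1,\eta)=\{\eta_1\}(1-\{\eta_1\})$, where braces denote the fractional part. For the unit disc $D$, the limit of $h^{-1}\|Q_h1_D-1_D\|_1$ is therefore $4E|U-U'|$. For $f=1_{[0,1]^d}$, on the other hand,
$$h^{-1}\|Q_hf-f\|_2^2=d\{1/h\}(1-\{1/h\})+o(1).$$
Since $\kappa_1(e_1)=1/3$ and $\kappa_-(e_1)=1/4$, the mean jump term is not obtained by substituting the measure $D^rf$ into (4).

2. Boundedness cannot be omitted from Theorem 1.2(ii) when $d\ge2$. Take the histogram and $f(x)=\chi(x)|x|^{-(d-1)/p}$, where $\chi$ is a smooth cutoff equal to $1$ near $0$. Then $f\in W_1^1$, so $I_p=0$. By homogeneity, however, $h^{-1}\int_{[0,h)^d}|Q_hf-f|^p$ is a positive constant for small $h$.
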